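# A One-Inequality Analysis of Follow the Perturbed Approximate Leader

Claude

*Autonomous unpublished manuscript*

**Abstract** Adversarial combinatorial semi-bandits model repeated combinatorial decisions in which only the costs of the chosen elements are revealed. Yang, Chen, Zhang and Sun showed that when the offline problem has a fully polynomial time approximation scheme (FPTAS), a Follow-the-Perturbed-Leader (FPL) algorithm has $(1+\varepsilon)$-scaled regret $O(T^{2/3})$ over $T$ rounds. Their proof introduces a virtual player who looks one round ahead, bounds its loss by induction, and compares it with the real player. In this paper we replace these three steps by one deterministic inequality, proved by shifting the noise cyclically. This gives their theorem for the same algorithm and with the same constants. The argument also covers non-integer resampling limits and every $\varepsilon>0$. With a different nonnegative noise, it gives scaled regret $O(\sqrt{T\log T})$.

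**Keywords** online learning, semi-bandit, follow-the-perturbed-leader, approximation oracle, potential function

## 1 Introduction

### 1.1 Background

In online combinatorial optimization, a player repeatedly selects a feasible set of elements before their costs are known. Under semi-bandit feedback, the player afterwards learns the costs of the selected elements only. The FPL method reduces this task to the offline problem: it adds noise to the estimated past costs and passes the result to a solver.

If the offline problem is NP-hard, an efficient solver can only be expected to be approximate. Yang, Chen, Zhang and Sun [1] proved that an FPTAS suffices for a sublinear $(1+\varepsilon)$-scaled regret. Their proof has four lemmas, organized around a virtual player who sees the current loss estimate before acting. Two lemmas handle the bias of the estimates and the passage to the virtual player. A stability lemma compares that player's actions in consecutive rounds. An approximate "be-the-leader" lemma bounds its total loss by an induction that loses the approximation ratio at every step.

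### 1.2 Our Contribution

We charge the real player's loss directly to the growth of the expected perturbed optimum.

- We prove the main theorem of [1] without a virtual player, a be-the-leader induction, or any comparison between the oracle's answers in different rounds. Lemma 1 replaces all three. The only other ingredient is the mean of a truncated geometric variable.
- The proof holds for every real resampling limit $M>0$. The theorem of [1] is stated in this generality, and its tuned $M$ is usually not an integer, but the proof there treats $M$ as one.
- The condition $\varepsilon\le2$ disappears, and the scaling factor improves to $1+\varepsilon/2$.
- As a by-product, a change of the noise distribution gives the $\sqrt T$ rate asked for in [1], up to a logarithmic factor.

The whole proof of the main theorem is in subsections 4.1 and 4.2, and it invokes no outside result.

### 1.3 Related Work

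FPL originates with Hannan [2]. The analysis through be-the-leader and stability is due to Kalai and Vempala [3], who also observed that an FPTAS can serve as the oracle under full information. Ben-Tal et al. [4] and Dudík et al. [5] follow that route for oracles with additive error, and Bampis et al. [6] extend [5] to an FPTAS. The cyclic shift in our Lemma 1 is a form of the overlapping-cubes coupling of [3].

The expected perturbed optimum is the potential used by Abernethy et al. [7]. Li and Tewari [8] used it to obtain $O(T^{2/3})$ regret for multi-armed bandits with uniform noise. These analyses identify the expected action with the gradient of the potential, which requires an exact oracle. Lemma 1 avoids this identity and takes no derivatives. Telescoping optimal values in place of the be-the-leader induction is also a familiar device; see, e.g., McMahan [9].

Geometric Resampling is due to Neu and Bartók [10]. For integer $M$, our Lemma 2 and the resulting bias term $d/(eM)$ are theirs. Truncated exponential noise, which appears in subsection 4.3, was used for semi-bandits by Neu [11], and the density-ratio argument for exponential noise is in [3].

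## 2 Problem Statement and Preliminaries

The feasible actions form a nonempty set $\mathcal S\subseteq\{0,1\}^d$, and $m\ge1$ satisfies $\|\boldsymbol v\|_1\le m$ for all $\boldsymbol v\in\mathcal S$. In round $t=1,\dots,T$, the adversary picks a loss vector $\boldsymbol\ell_t\in[0,1]^d$, which may depend on the past but not on the player's random numbers in round $t$. The player picks $\boldsymbol V_t\in\mathcal S$, pays $\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t$, and sees $\ell_{t,i}$ for the arms $i$ with $V_{t,i}=1$. The *$\gamma$-scaled regret* is

$$R_T^\gamma=\mathbb E\Big[\sum_{t=1}^T\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t\Big]-\gamma\min_{\boldsymbol v\in\mathcal S}\mathbb E\Big[\sum_{t=1}^T\boldsymbol v^{\mathsf T}\boldsymbol\ell_t\Big].$$

It is nonincreasing in $\gamma$, since losses are nonnegative.

For $\boldsymbol x\ge\boldsymbol 0$, the offline optimum $f(\boldsymbol x)=\min_{\boldsymbol v\in\mathcal S}\boldsymbol v^{\mathsf T}\boldsymbol x$ is nonnegative and nondecreasing in each coordinate. For $\alpha\ge1$, an *$\alpha$-approximation oracle* is a measurable map $\mathcal O:[0,\infty)^d\to\mathcal S$ with

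$$\mathcal O(\boldsymbol x)^{\mathsf T}\boldsymbol x\le\alpha f(\boldsymbol x).$$

An FPTAS provides such an oracle for every $\alpha>1$, in time polynomial in the input size and $1/(\alpha-1)$.

**Notation remark** Inequalities between vectors and reduction modulo $u$ are taken coordinate by coordinate. We write $\mathbb 1[\cdot]$ for an indicator, and $\mathbb E_t$ for the expectation given the first $t-1$ rounds and $\boldsymbol\ell_t$.

## 3 The Algorithm

We restate the algorithm of [1]. A *perturbation* is a fresh random vector, uniform on $[0,u)^d$.

> **Algorithm 1** FPL with Geometric Resampling and an approximation oracle [1]
>
> **Input:** $u>0$, $M>0$, and an oracle $\mathcal O$. Set $\widehat{\boldsymbol L}_0=\boldsymbol 0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw a perturbation $\boldsymbol Z_t$ and play $\boldsymbol V_t=\mathcal O(\widehat{\boldsymbol L}_{t-1}+\boldsymbol Z_t)$.
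> 2. Draw auxiliary actions by the same rule, each with its own perturbation. Stop once every arm of $\boldsymbol V_t$ has reappeared or the number of draws is at least $M$.
> 3. For each arm $i$ of $\boldsymbol V_t$, let $K_{t,i}$ be the index of the first draw containing $i$, or the number of draws if there is none. Put $\widehat\ell_{t,i}=K_{t,i}\ell_{t,i}$ for these arms and $\widehat\ell_{t,i}=0$ for the others.
> 4. Set $\widehat{\boldsymbol L}_t=\widehat{\boldsymbol L}_{t-1}+\widehat{\boldsymbol\ell}_t$.

Imagine that the draws in step 2 continue forever, and let $G_{t,i}\in\{1,2,\dots,\infty\}$ be the index of the first one containing arm $i$. Then

$$\widehat\ell_{t,i}=V_{t,i}\min\{G_{t,i},\lceil M\rceil\}\,\ell_{t,i}.\tag{1}$$

Let $\boldsymbol q_t=\mathbb E_t[\boldsymbol V_t]$. Given the past, $\boldsymbol G_t$ is independent of $\boldsymbol V_t$, and the event $G_{t,i}>k$ has probability $(1-q_{t,i})^k$ for $k=0,1,\dots$

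## 4 Theoretical Analysis

The following statement contains Theorem 1 of [1], which is the bound on $R_T^{1+\varepsilon}$ for $\varepsilon\le2$.

**Theorem 1.** *Let $\varepsilon,u,M$ be positive real numbers, and run Algorithm 1 with an $\alpha$-approximation oracle for $\alpha=1+\frac{\varepsilon}{2T}$. Then*

$$R_T^{1+\varepsilon}\le R_T^{1+\varepsilon/2}\le\frac12(1+\varepsilon)mu+\frac{dmMT}{u}+\frac{dT}{eM}.\tag{2}$$

*In particular, the choice*

$$u=\Big(\frac{4d^2}{e(1+\varepsilon)^2m}\Big)^{1/3}T^{2/3},\qquad M=\Big(\frac{2d}{e^2(1+\varepsilon)m^2}\Big)^{1/3}T^{1/3}$$

*gives*

$$R_T^{1+\varepsilon}\le3\Big(\frac{(1+\varepsilon)m^2d^2}{2e}\Big)^{1/3}T^{2/3}.$$

### 4.1 Technical Lemmas

For a perturbation $\boldsymbol Z$, define two deterministic functions of $\boldsymbol x\ge\boldsymbol 0$:

$$\boldsymbol q(\boldsymbol x)=\mathbb E[\mathcal O(\boldsymbol x+\boldsymbol Z)],\qquad\Phi(\boldsymbol x)=\mathbb E[f(\boldsymbol x+\boldsymbol Z)].$$

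Thus $\boldsymbol q_t=\boldsymbol q(\widehat{\boldsymbol L}_{t-1})$, and $\Phi$ is nonnegative and nondecreasing. The first lemma says that the growth of $\Phi$ pays for the player's loss.

**Lemma 1.** *For all $\boldsymbol x,\boldsymbol y\ge\boldsymbol 0$,*

$$\boldsymbol q(\boldsymbol x)^{\mathsf T}\boldsymbol y\le\alpha\Phi(\boldsymbol x+\boldsymbol y)-\Phi(\boldsymbol x)+\frac{\|\boldsymbol y\|_1^2}{u}.$$

*Proof.* The shifted vector $\boldsymbol Z'=(\boldsymbol Z-\boldsymbol y)\bmod u$ is again uniform on $[0,u)^d$. We claim that

$$\mathcal O(\boldsymbol x+\boldsymbol Z)^{\mathsf T}\boldsymbol y\le\big(\alpha f(\boldsymbol x+\boldsymbol y+\boldsymbol Z')-f(\boldsymbol x+\boldsymbol Z')\big)+\|\boldsymbol y\|_1\,\mathbb 1[\boldsymbol Z\not\ge\boldsymbol y].\tag{3}$$

Write $\boldsymbol v=\mathcal O(\boldsymbol x+\boldsymbol Z)$. If $\boldsymbol Z\ge\boldsymbol y$, then $\boldsymbol Z=\boldsymbol y+\boldsymbol Z'$, so $\boldsymbol v^{\mathsf T}(\boldsymbol x+\boldsymbol y+\boldsymbol Z')\le\alpha f(\boldsymbol x+\boldsymbol y+\boldsymbol Z')$. Subtracting $\boldsymbol v^{\mathsf T}(\boldsymbol x+\boldsymbol Z')\ge f(\boldsymbol x+\boldsymbol Z')$ gives (3). Otherwise (3) holds because $\boldsymbol v^{\mathsf T}\boldsymbol y\le\|\boldsymbol y\|_1$ and the term in parentheses is nonnegative.

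Now take expectations in (3), using $\Pr[\boldsymbol Z\not\ge\boldsymbol y]\le\sum_i\Pr[Z_i<y_i]\le\|\boldsymbol y\|_1/u$. □

We will apply Lemma 1 to the vector $\boldsymbol y_t\le\widehat{\boldsymbol\ell}_t$ given by

$$y_{t,i}=V_{t,i}\min\{G_{t,i},M\}\,\ell_{t,i}.$$

It satisfies $\|\boldsymbol y_t\|_1\le mM$, and it equals $\widehat{\boldsymbol\ell}_t$ when $M$ is an integer.

**Lemma 2.** *For all $t$ and $i$,*

$$(1-e^{-Mq_{t,i}})\,\ell_{t,i}\le\mathbb E_t[y_{t,i}]\le\mathbb E_t[\widehat\ell_{t,i}]\le\ell_{t,i}.$$

*Proof.* Drop the indices. Let $s=n+\theta$ with $n\ge0$ an integer and $0\le\theta<1$. Since $\min\{G,s\}=\sum_{k=0}^{n-1}\mathbb 1[G>k]+\theta\,\mathbb 1[G>n]$, independence gives

$$\mathbb E_t[V\min\{G,s\}]=q\sum_{k=0}^{n-1}(1-q)^k+\theta q(1-q)^n=1-(1-q)^n(1-\theta q).$$

This lies in $[1-e^{-sq},1]$, because $0\le1-a\le e^{-a}$ for $a\in[0,1]$. Take $s=M$ and $s=\lceil M\rceil$. □

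### 4.2 Proof of the Main Result

*Proof of Theorem 1.* Write $\Phi_t=\Phi(\widehat{\boldsymbol L}_t)$, so that $0\le\Phi_0\le\dots\le\Phi_T$. Lemma 1 holds at every pair $(\boldsymbol x,\boldsymbol y)$, hence at the random pair $(\widehat{\boldsymbol L}_{t-1},\boldsymbol y_t)$. As $\widehat{\boldsymbol L}_{t-1}+\boldsymbol y_t\le\widehat{\boldsymbol L}_t$, it gives

$$\boldsymbol q_t^{\mathsf T}\boldsymbol y_t\le\alpha\Phi_t-\Phi_{t-1}+\frac{mM}{u}\|\boldsymbol y_t\|_1.\tag{4}$$

By Lemma 2, $\mathbb E_t\|\boldsymbol y_t\|_1\le d$. The same lemma and the bound $ae^{-a}\le1/e$ show that

$$\mathbb E_t[\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t-\boldsymbol q_t^{\mathsf T}\boldsymbol y_t]=\boldsymbol q_t^{\mathsf T}(\boldsymbol\ell_t-\mathbb E_t[\boldsymbol y_t])\le\sum_{i=1}^dq_{t,i}e^{-Mq_{t,i}}\le\frac d{eM}.$$

Taking expectations in (4), we obtain

$$\mathbb E[\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t]\le\mathbb E[\alpha\Phi_t-\Phi_{t-1}]+\frac{dmM}{u}+\frac d{eM}.\tag{5}$$

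The potential terms telescope:

$$\sum_{t=1}^T(\alpha\Phi_t-\Phi_{t-1})=\Phi_T-\Phi_0+\frac{\varepsilon}{2T}\sum_{t=1}^T\Phi_t\le\Big(1+\frac\varepsilon2\Big)\Phi_T.\tag{6}$$

For any fixed $\boldsymbol v\in\mathcal S$ we have $\Phi(\boldsymbol x)\le\mathbb E[\boldsymbol v^{\mathsf T}(\boldsymbol x+\boldsymbol Z)]\le\boldsymbol v^{\mathsf T}\boldsymbol x+mu/2$. Hence, by Lemma 2,

$$\mathbb E[\Phi_T]\le\mathbb E\Big[\sum_{t=1}^T\boldsymbol v^{\mathsf T}\boldsymbol\ell_t\Big]+\frac{mu}2.\tag{7}$$

Summing (5) over $t$ and applying (6) and (7) with the best $\boldsymbol v$ proves (2). For the stated $u$ and $M$, each of the three terms in (2) equals $\big((1+\varepsilon)m^2d^2/(2e)\big)^{1/3}T^{2/3}$. □

### 4.3 Discussions

Nothing in this subsection is needed for Theorem 1.

**Why the proof is shorter.** In [1], the virtual player separates the action from the loss estimate and supplies the leaders for the induction. Lemma 1 relates deterministic functions, so a random estimate can be substituted into it with no independence argument. Its right-hand side contains only true optimal values and no oracle answers. The approximation errors therefore add up as in (6), and no factor $\alpha^T$ arises. Bounding that factor is what requires $\varepsilon\le2$ in [1].

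**The resampling limit is optional.** The analysis in [1] needs a finite limit. Ours uses the estimates only through $\boldsymbol y_t\le\widehat{\boldsymbol\ell}_t$ and $\mathbb E_t[\widehat{\boldsymbol\ell}_t]\le\boldsymbol\ell_t$. Both remain true if $\lceil M\rceil$ in (1) is replaced by a larger integer or, by monotone convergence, by $\infty$. So with unlimited resampling, (2) holds for all $M>0$ at once.

**A square-root rate.** Inequality (3) holds for every value of $\boldsymbol Z\in[0,u)^d$, so it can be averaged against other distributions. This leads to a better rate while the oracle's inputs stay nonnegative.

**Theorem 2.** *Let $\varepsilon>0$, $\alpha=1+\frac\varepsilon{2T}$, $u=\sqrt{dT\ln(edT)}$ and $M=dT/u$. Run Algorithm 1 with perturbations of density $\rho(\boldsymbol z)\propto e^{\|\boldsymbol z\|_1/M}$ on $[0,u)^d$. Then*

$$R_T^{1+\varepsilon/2}\le\Big(4+\frac\varepsilon2\Big)m\sqrt{dT\ln(edT)}+d.$$

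*Proof.* Define $\boldsymbol q$ and $\Phi$ with the new noise. Lemma 2 and (6) are unaffected, and (7) holds with $mu$ in place of $mu/2$.

Fix $\boldsymbol x\ge\boldsymbol 0$ and $\boldsymbol y\in[0,M]^d$. Since $u/M=\ln(edT)\ge1$,

$$\Pr[\boldsymbol Z\not\ge\boldsymbol y]\le d\Pr[Z_1<M]=\frac{d(e-1)}{edT-1}\le\frac1T.$$

The density of $\boldsymbol Z'$ at $\boldsymbol z$ is $\rho((\boldsymbol z+\boldsymbol y)\bmod u)\le e^{\|\boldsymbol y\|_1/M}\rho(\boldsymbol z)$. The term in parentheses in (3) is nonnegative, so averaging (3) gives

$$\boldsymbol q(\boldsymbol x)^{\mathsf T}\boldsymbol y\le e^{\|\boldsymbol y\|_1/M}\big(\alpha\Phi(\boldsymbol x+\boldsymbol y)-\Phi(\boldsymbol x)\big)+\frac{\|\boldsymbol y\|_1}T.$$

Multiply by $e^{-\|\boldsymbol y\|_1/M}$, which lies between $1-\|\boldsymbol y\|_1/M$ and $1$. In place of (4) we get

$$\boldsymbol q_t^{\mathsf T}\boldsymbol y_t\le\alpha\Phi_t-\Phi_{t-1}+\frac{(\boldsymbol q_t^{\mathsf T}\boldsymbol y_t)\|\boldsymbol y_t\|_1}{M}+\frac{\|\boldsymbol y_t\|_1}T.$$

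Arms with $q_{t,i}=0$ have $y_{t,i}=0$ almost surely, and we omit them from the sums below. For the other arms $\mathbb E_t[G_{t,i}^2]=(2-q_{t,i})/q_{t,i}^2$, so $\mathbb E_t[G_{t,i}G_{t,j}]\le2/(q_{t,i}q_{t,j})$ by the Cauchy–Schwarz inequality. Therefore

$$\mathbb E_t\big[(\boldsymbol q_t^{\mathsf T}\boldsymbol y_t)\|\boldsymbol y_t\|_1\big]\le\sum_{i,j}q_{t,i}\,\mathbb E_t[V_{t,i}V_{t,j}]\,\mathbb E_t[G_{t,i}G_{t,j}]\le2\sum_j\frac{\mathbb E_t[\|\boldsymbol V_t\|_1V_{t,j}]}{q_{t,j}}\le2md.$$

Thus (5) holds with $2md/M+d/T$ in place of $dmM/u$. Summing as before,

$$R_T^{1+\varepsilon/2}\le\Big(1+\frac\varepsilon2\Big)mu+\frac{2mdT}M+\frac{dT}{eM}+d.$$

The claim follows from $dT/M=u$ and $m\ge1$. □

## 5 Conclusion and Future Work

The regret bound of [1] follows from one pointwise inequality for the oracle, the mean of a truncated geometric variable, and a telescoping sum. Averaging the same inequality against tilted noise gives a scaled regret of order $m\sqrt{dT\ln(edT)}+d$ for fixed $\varepsilon$.

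For a general ratio $\alpha$, the argument gives the scaling factor $1+(\alpha-1)T$, so it says little about constant-factor oracles. The behavior of Algorithm 1 with such oracles, left open in [1], is not addressed here.

## References

1. Feidiao Yang, Wei Chen, Jialin Zhang, and Xiaoming Sun. Follow the perturbed approximate leader for solving semi-bandit combinatorial optimization. *Frontiers of Computer Science*, 2021. doi:10.1007/s11704-020-9519-9.
2. James Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.
3. Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.
4. Aharon Ben-Tal, Elad Hazan, Tomer Koren, and Shie Mannor. Oracle-based robust optimization via online learning. arXiv:1402.6361, 2014.
5. Miroslav Dudík, Nika Haghtalab, Haipeng Luo, Robert E. Schapire, Vasilis Syrgkanis, and Jennifer Wortman Vaughan. Oracle-efficient online learning and auction design. arXiv:1611.01688, 2016.
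6. Evripidis Bampis, Dimitris Christou, Bruno Escoffier, and Nguyen Kim Thang. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.
7. Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014. arXiv:1405.6076.
8. Zifan Li and Ambuj Tewari. Beyond the hazard rate: more perturbation algorithms for adversarial multi-armed bandits. arXiv:1702.05536, 2017.
9. H. Brendan McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18(90):1–50, 2017.
10. Gergely Neu and Gábor Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17(154):1–21, 2016.
11. Gergely Neu. First-order regret bounds for combinatorial semi-bandits. In *Conference on Learning Theory*, 2015. arXiv:1502.06354.
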